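\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Lemma}{Lemma}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\proof}{\noindent{\bf Proof.\ }}
\newcommand{\qed}{\ \ \rule{1ex}{1ex}}
\def\ER{Erd\H{o}s--R\'enyi}

\begin{document}

\title{A Short Proof of the Entropy Rate Formulas for Sparse \ER\ Graphs With Hybrid Names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hybrid model of Aldous and Ross, the vertices of the random graph $G(N,\alpha/N)$ arrive one at a time. Each receives an $A$-ary name of length $\sim\beta\log_A N$, whose letters are either fresh or copied from earlier neighbors. For fixed $A\ge2$, $\alpha>0$ and $\beta>1$, Aldous and Ross showed that the entropy is asymptotic to $cN\log N$, with $c$ explicit, when the arrival order is recorded. They also showed that $c$ drops by $1$ when repeated names are made distinct and the order is forgotten. We give a short, elementary proof of both results for the same parameters, with error terms $O(N)$.
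\end{abstract}

\section{Introduction}

A random variable $X$ with finitely many values has {\em entropy}
\[ \ent(X)=-\sum_x \Pr(X=x)\log\Pr(X=x). \]
Aldous and Ross \cite{AR} proposed studying this quantity, as a benchmark for data compression, for random graphs $\GG_N$ with $N$ vertices and $O(N)$ edges, in which the vertices carry distinct strings of length $O(\log N)$ as names. Such a model is said to have {\em entropy rate} $c$ if
\[ \frac{\ent(\GG_N)}{N\log N}\to c . \]

After a list of examples that they class as easy, they come to their main result, the entropy rate of a ``hybrid'' model in which names are inherited along edges \cite[Section 5]{AR}. The result consists of two formulas, one with the arrival order of the vertices recorded and one without. Our purpose is to prove both by a simpler argument.

Section \ref{sec:remarks} explains the simplifications and their relation to earlier work. Section \ref{sec:back} lists the textbook facts that we use. The model, the formulas and the whole proof are in Section \ref{sec:hybrid}, and Section \ref{sec:open} mentions two questions.

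\section{Remarks on the argument}
\label{sec:remarks}

The proof in \cite{AR} has three stages, and we remove the most laborious part of each. (Statement numbers refer to the arXiv version.)

\smallskip\noindent
(i) For the ordered model, \cite{AR} conditions on all earlier names. This calls for an estimate on the empirical distributions of $k$-tuples of letters, with explicit dependence on $k$ (Lemmas 3 and 4 there). We condition on the graph instead. The coordinates of the names are then i.i.d., so a single coordinate suffices, and the letters available to a new vertex are, with high probability, exactly independent and uniform.

\smallskip\noindent
(ii) To show that few names are repeated, \cite{AR} proves that most ancestries are trees, analyzes the first meeting points of two such trees, and treats the other vertices separately (Lemmas 5(b) and 7). We use one recursion, which is valid on every graph.

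\smallskip\noindent
(iii) To forget the order, \cite{AR} estimates the number of orderings consistent with a random acyclic digraph, using a block construction and a large deviation bound (Lemma 8 and Proposition 9). We do not count orderings. The law of the graph is invariant under relabeling, and the naming rule uses the order only through the directions of the edges. These directions cost at most one bit per edge.

\subsection{Related work}

Several ingredients are retained from \cite{AR}: the chain rule along the arrival order, the independence of names with disjoint ancestries, and a first moment count of paths. Our Lemma \ref{L:rel} is a summed variant of their Lemma 5(a), and the constant $3/4$ in our Lemma \ref{L:rep} appears there for tree-like ancestries. No result of \cite{AR} is assumed.

The recursion (\ref{kin}) is an analog of the classical recursion for kinship coefficients in a pedigree \cite{Lange}. The relation between labeled and unlabeled entropy, and the device of a uniform random relabeling, are standard; see Choi and Szpankowski \cite{CS}, \L uczak, Magner and Szpankowski \cite[Lemma 1]{LMS}, and \cite{Kunze,Paton}. Magner, Turowski and Szpankowski \cite{MTS} study inherited names in a different setting, that of binary trees. For the hybrid model itself we know of no earlier proof besides the original one.

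\section{Technical background}
\label{sec:back}

We write $\ent(X|Y)$ for conditional entropy averaged over $Y$, so that it is a number (in \cite{AR} this is $\Ex\,\ent(X|Y)$). We use the chain rule
\[ \ent(X,Y)=\ent(Y)+\ent(X|Y) \]
and the following facts \cite{CT}. Neither conditioning nor applying a function increases entropy. A distribution on $s$ points has entropy at most $\log s$, with equality if it is uniform.

We also use the usual Poisson approximation in total variation \cite{LeCam}:
\begin{equation}
d_{TV}\big(\mathrm{Binomial}(m,p),\mathrm{Poisson}(\lambda)\big)\le mp^2+|mp-\lambda| .
\label{poisson}
\end{equation}
It holds because Bernoulli$(p)$ and Poisson$(p)$ are at distance at most $p^2$, and the distance between two Poisson laws is at most the difference of their means.

\section{The hybrid model}
\label{sec:hybrid}

\subsection{The model and the formulas}

{\bf Model.} Fix an alphabet $\bA$ of size $A\ge2$ and real numbers $\alpha>0$ and $\beta>1$. Let $L=L_N\sim\beta\log_A N$, and take $N$ large. Let $\HH$ be the graph on $\{1,\dots,N\}$ in which each edge is present independently with probability $\alpha/N$. The {\em parents} of $n$ are its neighbors $i<n$. They form a set $P_n$ of size $Q_n$.

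For $n=1,\dots,N$ in turn, vertex $n$ receives a name $\ba^n=(a^n_1,\dots,a^n_L)$. Independently for each coordinate $u$, the letter $a^n_u$ is taken from one of $Q_n+1$ equally likely sources: a fresh uniform letter, or the letter $a^i_u$ of a parent $i$. Put $\bX=(\ba^1,\dots,\ba^N)$. The {\em ordered model} is
\[ \GG_N^{ord}=(\HH,\bX). \]

Next, rename some or all of the vertices whose names are not unique, so as to obtain a list $\bX^*$ of distinct names of length $O(\log N)$. Any rule may be used, deterministic or random. The {\em unordered model} $\GG_N^*$ is the resulting undirected graph on this set of names, with the labels $1,\dots,N$ erased.

\smallskip
If the parents of a vertex have letters $y_1,\dots,y_k$ in some coordinate, then its own letter there has distribution
\[ p^{[y_1,\dots,y_k]}(y)=\frac{A^{-1}+|\{i:y_i=y\}|}{k+1},\qquad y\in\bA. \]
Define
\[ h_A(k)=A^{-k}\sum_{(y_1,\dots,y_k)\in\bA^k}\ent\big(p^{[y_1,\dots,y_k]}\big), \]
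so that $0\le h_A(k)\le h_A(0)=\log A$, and put
\[ J_k(\alpha)=\int_0^1x^ke^{-\alpha x}\,dx,\qquad
\eta=\sum_{k\ge0}\frac{\alpha^kJ_k(\alpha)h_A(k)}{k!}. \]

\smallskip\noindent
{\bf Entropy rate formulas.} {\em For this model, as $N\to\infty$,
\begin{align}
\ent(\GG_N^{ord})&=\tfrac{\alpha}{2}N\log N+\eta NL+O(N), \label{ord}\\
\ent(\GG_N^*)&=\ent(\GG_N^{ord})-\log N!+O(N). \label{unord}
\end{align}
In particular, $(\GG_N^{ord})$ has entropy rate
\[ c=\frac{\alpha}{2}+\beta\sum_{k\ge0}\frac{\alpha^kJ_k(\alpha)h_A(k)}{k!\,\log A}, \]
and $(\GG_N^*)$ has entropy rate $c-1$.}

\smallskip
The last sentence is the result of \cite{AR}. It follows from (\ref{ord}) and (\ref{unord}) because $L\sim\beta\log N/\log A$ and $\log N!\sim N\log N$.

\subsection{The ordered model}

Call $j$ an {\em ancestor} of $n$ if $\HH$ contains a path from $n$ to $j$ along which the labels decrease; we allow $j=n$. Call two vertices {\em related} if they have a common ancestor. The following estimate is proved in Section \ref{sec:paths}.

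\begin{Lemma}
\label{L:rel}
The expected number of ordered pairs of distinct related vertices is at most $Ne^{2\alpha}$.
\end{Lemma}

Given $\HH$, the $L$ columns $(a^1_u,\dots,a^N_u)$ are i.i.d. Write $(Y_1,\dots,Y_N)$ for the first column. Still given $\HH$, each $Y_n$ is uniform, by the symmetry of the alphabet, and is a function of the fresh letters and choices of source at the ancestors of $n$. Hence
\begin{equation}
\mbox{given $\HH$, the $Y_i$ at pairwise unrelated vertices are i.i.d.\ uniform.}
\label{indep}
\end{equation}

\noindent{\bf Proof of (\ref{ord}).}
The chain rule, applied down one column, gives
\begin{equation}
\ent(\bX|\HH)=L\sum_{n=1}^N\ent(Y_n|\HH,Y_1,\dots,Y_{n-1})
=L\sum_{n=1}^N\Ex\,\ent\big(p^{[Y_i:\,i\in P_n]}\big).
\label{chain}
\end{equation}
Let $B_n$ be the event that two distinct parents of $n$ are related. Whether $i,j<n$ are related is decided by the edges within $\{1,\dots,n-1\}$, which are independent of $P_n$. So Lemma \ref{L:rel} gives
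\[ \Pr(B_n)\le(\alpha/N)^2\,Ne^{2\alpha}=\alpha^2e^{2\alpha}/N . \]
Off $B_n$, the conditional expectation of $\ent(p^{[Y_i:\,i\in P_n]})$ given $\HH$ equals $h_A(Q_n)$, by (\ref{indep}). Both quantities always lie in $[0,\log A]$. Thus the $n$th summand in (\ref{chain}) is $\Ex\,h_A(Q_n)+O(1/N)$, uniformly in $n$.

The law of $Q_n$ is Binomial$(n-1,\alpha/N)$. By (\ref{poisson}), it is within $(\alpha^2+\alpha)/N$ of Poisson$(\alpha x)$ for every $x\in[\frac{n-1}{N},\frac nN]$. Therefore
\[ \sum_{n=1}^N\Ex\,h_A(Q_n)
=N\int_0^1\sum_{k\ge0}e^{-\alpha x}\frac{(\alpha x)^k}{k!}h_A(k)\,dx+O(1)
=\eta N+O(1), \]
and $\ent(\bX|\HH)=\eta NL+O(L)$. To obtain (\ref{ord}), add
\[ \ent(\HH)=\tbinom N2\,\ent\big(\mathrm{Bernoulli}(\alpha/N)\big)
=\tfrac\alpha2N\log N+O(N). \qed \]

\subsection{Proof of Lemma \ref{L:rel}}
\label{sec:paths}

Suppose $i\ne j$ are related, and take decreasing paths from $i$ and from $j$ to their largest common ancestor. These paths meet only at that ancestor. Together they form a path from $i$ to $j$ whose labels first decrease and then increase, where either part may be empty.

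In the complete graph, a given set of $\ell+1$ vertices is the vertex set of $2^\ell$ such paths, since each vertex other than the smallest goes either before or after the smallest. So the expectation in the lemma is at most
\[ \sum_{\ell\ge1}\binom{N}{\ell+1}2^\ell\Big(\frac\alpha N\Big)^\ell
\le N\sum_{\ell\ge1}\frac{(2\alpha)^\ell}{(\ell+1)!}\le Ne^{2\alpha}. \qed \]

\subsection{Repeated names}

\begin{Lemma}
\label{L:rep}
Let $V$ be the number of vertices whose name in $\bX$ is not unique. Then $\Ex V=O(N^{1-\delta})$ for some $\delta>0$.
\end{Lemma}

\proof
Put $q(i,j)=\Pr(Y_i=Y_j\,|\,\HH)$. We claim that $q(i,j)\le3/4$ for all $i\ne j$, and use induction on $\max(i,j)$. For $m<n$, conditioning on the source of $Y_n$ gives
\begin{equation}
q(n,m)=\frac1{Q_n+1}\Big(\frac1A+\sum_{i\in P_n}q(i,m)\Big).
\label{kin}
\end{equation}
This is an average of $Q_n+1$ terms. The terms $q(i,m)$ with $i\ne m$ are at most $3/4$ by induction. What remains is either $1/A$ alone or, if $m\in P_n$, the two terms $1/A$ and $1$. In both cases the remaining terms average at most $3/4$, which proves the claim.

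Given $\HH$, two vertices $i\ne j$ have the same name with probability $q(i,j)^L$. This is at most $(3/4)^L$, and by (\ref{indep}) it equals $A^{-L}$ if they are unrelated. By Lemma \ref{L:rel},
\[ \Ex V\le N^2A^{-L}+Ne^{2\alpha}(3/4)^L . \]
The lemma follows because $L\sim\beta\log_AN$ with $\beta>1$. \qed

\subsection{Forgetting the order}

Let $\pi$ be a uniform random permutation of $\{1,\dots,N\}$, independent of $(\HH,\bX,\bX^*)$. Write $\pi\HH$, $\pi\bX$ and $\pi\bX^*$ for the graph and the lists of names after each vertex $n$ is relabeled $\pi(n)$. The point is that this shuffle adds little entropy.

\begin{Lemma}
\label{L:shuffle}
$\ent(\HH,\bX)\le\ent(\pi\HH,\pi\bX)\le\ent(\HH,\bX)+\frac\alpha2N\log2$.
\end{Lemma}

\proof
The first inequality follows by conditioning on $\pi$. For the second, let $\DD$ be the graph $\pi\HH$ with each edge directed from child to parent. The graph $\pi\HH$ has the same law as $\HH$, its mean number of edges is at most $\alpha N/2$, and each edge has two possible directions. So
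\[ \ent(\DD)=\ent(\pi\HH)+\ent(\DD|\pi\HH)\le\ent(\HH)+\tfrac\alpha2N\log2 . \]
By the naming rule,
\[ \Pr\big(\pi\bX=(\bx^1,\dots,\bx^N)\,\big|\,\HH,\pi\big)
=\prod_{v=1}^N\prod_{u=1}^Lp^{[x^w_u:\ v\to w\ \mathrm{in}\ \DD]}(x^v_u). \]
The right side depends on $(\HH,\pi)$ only through $\DD$. Hence
\[ \ent(\pi\bX|\DD)=\ent(\pi\bX|\HH,\pi)=\ent(\bX|\HH). \]
Adding this to the bound on $\ent(\DD)$ gives
\begin{equation}
\ent(\pi\HH,\pi\bX)\le\ent(\DD,\pi\bX)\le\ent(\HH,\bX)+\tfrac\alpha2N\log2. \qed
\label{sandwich}
\end{equation}

\noindent{\bf Proof of (\ref{unord}).}
The names in $\bX^*$ are distinct. So specifying $(\pi\HH,\pi\bX^*)$ is the same as specifying $\GG_N^*$ together with a bijection from its names to $\{1,\dots,N\}$. This bijection is uniform given $(\HH,\bX^*)$, and hence given $\GG_N^*$. Thus
\begin{equation}
\ent(\pi\HH,\pi\bX^*)=\ent(\GG_N^*)+\log N!\,.
\label{labels}
\end{equation}

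The lists $\pi\bX$ and $\pi\bX^*$ differ in at most $V$ places. To recover either from the other, it is enough to give the set of these places (at most $2^N$ possibilities) and then the name at each such place ($N^{O(1)}$ possibilities each). By the chain rule and Lemma \ref{L:rep},
\begin{equation}
\big|\ent(\pi\HH,\pi\bX^*)-\ent(\pi\HH,\pi\bX)\big|
\le N\log2+O(\log N)\,\Ex V=O(N).
\label{rename}
\end{equation}
Now (\ref{labels}), (\ref{rename}) and Lemma \ref{L:shuffle} give (\ref{unord}). \qed

\medskip\noindent
{\bf Remark.} Two variants are covered by the same proof. First, the argument for (\ref{rename}) applies without $\pi$, so the renamed ordered model $(\HH,\bX^*)$ also satisfies (\ref{ord}). Second, (\ref{unord}) remains true if the edges of $\GG_N^*$ keep their child-to-parent directions: replace $\pi\HH$ by $\DD$ in (\ref{labels}) and (\ref{rename}), and use (\ref{sandwich}) along with Lemma \ref{L:shuffle}.

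\section{Open problems}
\label{sec:open}

We have not identified the $O(N)$ term in (\ref{unord}). Does it converge after division by $N$, and if so, to what?

As noted in \cite{AR}, hybrid names can be attached to any sequentially grown graph, such as a preferential attachment graph. The column decomposition (\ref{chain}) and the recursion (\ref{kin}) hold whenever the graph is generated without reference to the names. Lemma \ref{L:shuffle}, however, uses the invariance of the law of $\HH$ under relabeling. It would be interesting to find an equally short argument for graphs that lack this invariance.

\end{document}
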